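# A SHARP SAMPLING THEOREM FOR $\ell_1$ MINIMIZATION WITH BINARY MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Donoho and Tanner showed that $\ell_1$ minimization recovers a typical $k$-sparse vector in $\mathbb R^N$ from $n\approx 2k\log(N/n)$ Gaussian measurements, and reported similar behavior for random sign matrices. We ask what the *best* matrix of zeros and ones can do. Measurements are noiseless, and every real vector must be recovered on all but a fixed fraction $\epsilon\le 1/2$ of the supports. When $k\to\infty$ and $\log N/\log k\to\infty$, the least number of rows is

$$n=2k\,\frac{\log N}{\log k}\,(1+o(1)).$$

In this range no decoder does asymptotically better with a binary matrix. For all $2\le k\le N/2$ the least number has order $k\log N/\log k$, so $O(k)$ binary measurements suffice when $N$ is polynomial in $k$.

For nonnegative vectors we go further. The least number of rows is $(2+o(1))k$ for $k\ll N\ll k^2$, and $(D+o(1))k$ for $N=k^{1+D/2}/\log k$ with $D\geq2$ a fixed integer. The results apply also to error-correcting codes with $\pm1$ checksums and to face numbers of polytopes with vertices in the cube.

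**Keywords.** $\ell_1$-minimization, binary matrices, coin weighing, error-correcting codes, neighborly polytopes

## 1. Introduction

Donoho and Tanner [9] ask for which triples $(k,n,N)$ there exist good sensing matrices, checksum matrices and neighborly polytopes. They supply examples by drawing Gaussian matrices. With digital use in mind they also try matrices of random signs, and find results consistent with the Gaussian theory. This paper takes up their existence question for binary matrices. The answer is smaller than the Gaussian one by a factor of order $\log k$ once $N\ge k^{1+c}$. Logarithms are natural throughout.

**1.1. Binary Sensing Matrices.** Given $b=Ax_0$, with $A$ of size $n\times N$, we solve

$$\min\|x\|_1\quad\text{subject to}\quad Ax=b,\tag{1.1}$$

or, if $x_0$ is known to be nonnegative,

$$\min \textstyle\sum_i x_i\quad\text{subject to}\quad Ax=b,\ x\ge0.\tag{1.2}$$

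Call $A$ *good* for $S\subset[N]$ if every $x_0$ supported in $S$ is the unique solution of (1.1). Call it *positively good* for $S$ if every nonnegative such $x_0$ is the unique solution of (1.2). Good implies positively good.

Let $n_\pm(k,N,\epsilon)$ be the least number of rows of a $0/1$ matrix that is good for at least a fraction $1-\epsilon$ of the $k$-subsets of $[N]$. Define $n_+(k,N,\epsilon)$ in the same way for positive goodness. Table 1 shows some values.

| $N$ | Gaussian [8] | $n_+$ | $n_\pm$ |
|---|---|---|---|
| $k^{3/2}$ | $k\log k$ | $2k$ | $\Theta(k)$ |
| $k^2/\log k$ | $2k\log k$ | $2k$ | $\Theta(k)$ |
| $k^3/\log k$ | $4k\log k$ | $4k$ | $\Theta(k)$ |
| $k^{\log k}$ | $2k\log^2k$ | $2k\log k$ | $2k\log k$ |

TABLE 1. Leading terms of the number of measurements as $k\to\infty$ with $\epsilon$ fixed.

**1.2. Binary Checksums.** If codewords are the vectors in $\ker A$, then (1.1) estimates the error vector from the checksums. A matrix that is good for $S$ corrects every real error supported on $S$. Replacing $A$ by $2A-\mathbf 1\mathbf 1^T$ and adding a row of ones gives a $\pm1$ matrix whose kernel is contained in $\ker A$. Our constructions therefore give $\pm1$ checksum matrices at the cost of one row.

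**1.3. Polytopes with Vertices in the Cube.** Let $C^N$ be the cross-polytope, and let $f_{k-1}$ count proper faces of dimension $k-1$. Sign patterns recovered by (1.1) correspond to faces of $C^N$ that survive in $AC^N$ [7]. When $A$ has entries $\pm1$, the vertices of $AC^N$ are vertices of the cube. For $\log n\ll\log N\le n^{o(1)}$, we find asymptotically the largest $k$ for which such a polytope can keep almost all of its $(k-1)$-faces.

**1.4. What Is Not Claimed.** Our constants are large, and we make no claim for small problem sizes. We do not treat noise: recovery that is stable within a constant factor needs order $k\log(N/k)$ rows [6]. The same order is needed if (1.1) is to succeed on *every* support [19]. When $N$ is polynomial in $k$, we determine $n_\pm$ only up to a constant factor. For general exponents our bounds on $n_+$ differ by up to $(1+o(1))k$.

**1.5. The Paper.** Section 2 states the bounds. Section 3 draws consequences and discusses earlier work. Section 4 gives two tools. The main one shows that $g$ suitably sparse rows with integer entries up to $o(\sqrt g)$ can be simulated by $(1+o(1))g$ binary rows. Section 5 obtains the correct order. Sections 6 and 7 use it to obtain the sharp constants, and Section 8 proves the converse.

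## 2. Main Results

Each upper bound below is proved by constructing a random matrix that fails on any fixed $S$ with at most the stated probability. Averaging over $S$ then gives one matrix with the stated failure fraction.

**2.1. Signed Vectors.**

**Theorem 2.1** (Exponential Bound for All Triples). *For $\tau\in(0,1/2]$ there is a constant $K_\tau$ with the following property. For all $2\le k\le N$ there is a random $0/1$ matrix, with $N$ columns and at most $K_\tau\,k\log N/\log k$ rows, which is good for any fixed $S$ with $|S|\le k$ with probability at least $1-\exp(-k^{1-\tau})$.*

**Theorem 2.2** (Sampling Theorem). *For $\eta\in(0,1)$ there is $K=K(\eta)$ such that, for $K\le k\le N$ and $\exp(-k^{1-\eta})\le\epsilon\le1/2$,*

$$n_\pm(k,N,\epsilon)\le(2+\eta)\,k\,\frac{\log N}{\log k}+K\,k\,\frac{\log(k/\epsilon)}{\log k}.\tag{2.1}$$

The remainder in (2.1) does not depend on $N$. It is $O(k)$ when $\epsilon$ is fixed or is a fixed power of $1/k$.

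**2.2. Nonnegative Vectors.** With positivity the remainder can be removed.

**Theorem 2.3** (Sampling Theorem with Positivity). *For $\eta\in(0,1)$ there is $K=K(\eta)$ such that, for all integers $D\ge2$ and $k\ge K$, and all $k\le N\le k(\sqrt k/K)^D$,*

$$n_+\big(k,N,\exp(-k^{1-\eta})\big)\le(1+\eta)Dk .$$

**2.3. Converse Bounds.** These come from classical arguments: the counting bound for coin weighing [5], and the upper bound theorem for polytopes. We include proofs of the forms we need.

**Theorem 2.4.** *For $\eta\in(0,1)$ there is $K=K(\eta)$ such that the following hold for $k\ge K$.*

*(a) Let $N\ge2k$. Let $X$ be the set of vectors with exactly $k$ nonzeros, all equal to $1$, or the set with exactly $k$ nonzeros, all equal to $\pm1$. If $A$ has entries in $\{0,\pm1\}$ and*

$$n\le(2-\eta)\,k\log(N/k)/\log k,$$

*then $x\mapsto Ax$ takes at most $4\exp(-k^{\eta/4})\,|X|$ values on $X$. In particular, no decoder recovers more than this many members of $X$.*

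*(b) If $N\ge Kk$, a real matrix with $n\le(2-\eta)k$ rows is positively good for at most a fraction $e^{-k}$ of the $k$-sets.*

## 3. Corollaries and Applications

**3.1. Thresholds for Sensing and Coding.**

**Q1:** *How many binary measurements, or binary checksums, does linear programming need?*

**Corollary 3.1.** *Fix $\epsilon\in(0,1/2]$.*

1. *For $2\le k\le N/2$, both $n_\pm$ and $n_+$ lie between two positive multiples of $k\log N/\log k$, with factors depending only on $\epsilon$.*
2. *If $k\to\infty$ and $\log N/\log k\to\infty$, then $n_\pm\sim n_+\sim2k\log N/\log k$.*
3. *If $N/k\to\infty$ and $N/k^2\to0$, then $n_+\sim2k$.*
4. *If $k\to\infty$ and $N=\lfloor k^{1+D/2}/\log k\rfloor$ for a fixed integer $D\ge2$, then $n_+\sim Dk$.*
5. *If $k\to\infty$ and $N=k^{1+\lambda/2+o(1)}$ for a fixed $\lambda>0$, then*

$$\max(2,\lambda)-o(1)\le n_+/k\le\max(2,\lfloor\lambda\rfloor+1)+o(1).$$

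**Proof.** Parts 2–5 follow from Theorems 2.2–2.4 and $n_+\le n_\pm$, on letting $\eta\to0$. The upper bound in part 1 is Theorem 2.1, together with Lemma 4.1 below for bounded $k$.

For the lower bound in part 1, the columns indexed by a positively good set are linearly independent, so $n\ge k$. Distinct positively good sets have distinct column sums, so $(k+1)^n\ge\frac12(N/k)^k$. Together these give $2n\log(k+1)\ge k\log N-\log2$. $\square$

We do not know which side of part 5 is correct when $\lambda>2$ is not an integer.

**3.2. Face Numbers.**

**Q2:** *How nearly neighborly can a centrally symmetric polytope with vertices in $\{\pm1\}^n$ be?*

**Corollary 3.2.** *Let $n\to\infty$, with $\log N/\log n\to\infty$ and $\log N\le n^{o(1)}$. Put $k^*=n\log n/(2\log N)$ and fix $\eta\in(0,1)$. The maximum of*

$$f_{k-1}(AC^N)/f_{k-1}(C^N)$$

*over $A\in\{\pm1\}^{n\times N}$ tends to $1$ if $k\sim(1-\eta)k^*$, and to $0$ if $k\sim(1+\eta)k^*$.*

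**Proof.** Here $\log k\sim\log n$. If $A$ is good for $S$, each of the $2^k$ signed versions of $S$ spans its own $(k-1)$-face of $AC^N$ [7]. Theorem 2.2 with $\epsilon=1/k$, together with Section 1.2, gives the first claim.

Conversely, choose $k$ affinely independent vertices in each proper $(k-1)$-face. Their barycenter has the form $Ax/k$, where $x$ has $k$ nonzeros $\pm1$. It lies in the relative interior of the face, so distinct faces give distinct values of $Ax$. Theorem 2.4(a) gives the second claim. $\square$

For Gaussian projections the corresponding threshold is $n/(2\log N)$ [8].

**3.3. Comparison to Other Approaches.** For independent Bernoulli entries, Ayaz and Rauhut [1] prove recovery of a fixed vector from about $2k\log N$ rows. Expander matrices give recovery on all supports from $O(k\log(N/k))$ rows [3]. Nonnegative recovery with both kinds of matrix is studied in [22], and faces of random $0/1$ polytopes in [17].

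The order $k\log(N/k)/\log k$ comes from coin weighing. For $0/1$ signals it is attained by exhaustive search [14], and so is the constant 2 when the signal is random [10]. For real signals, $O(k\log N/\log k)$ binary rows determine the signal uniquely [4]. These results give no efficient decoder.

The closest algorithmic result known to us is that of Hahn-Klimroth and Müller [15]. For $k=N^\theta$ and random signals with bounded integer entries, they obtain $O(k)$ rows using spatial coupling and a special decoder. For $0/1$ signals their bound is slightly above $8(1+\sqrt\theta)^2k/\theta$. Corollary 3.1 gives at most $(2/\theta+o(1))k$ rows, for arbitrary nonnegative amplitudes, with the decoder (1.2).

In geometry, Barvinok, Lee and Novik [2] construct centrally symmetric polytopes of dimension $k^{1+o(1)}$, with real coordinates and arbitrarily many vertices, in which most $k$-sets span faces. Their device of replacing each vertex by a cluster underlies the first step of Section 7.

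We also use several familiar ideas: hashing in stages with geometrically decreasing budgets, as in [13]; Gale's evenness polynomials [12]; the lifting of points to a paraboloid; and binary matrices built from lines over a finite field, as in [18].

## 4. Two Tools

Recall that $A$ is good for $S$ exactly when

$$\|v_S\|_1<\|v_{S^c}\|_1\quad\text{for all nonzero }v\in\ker A\tag{4.1}$$

(see [11, Chapter 4]). Both kinds of goodness are preserved when the row space is enlarged. We repeatedly use the following bound, for a binomial variable $Y$ with mean at most $\mu$:

$$\Pr\{Y\ge a\}\le(e\mu/a)^a.\tag{4.2}$$

The right side is at most $e^{-a}$ when $a\ge8\mu$.

Call a set of rows a *layer* if every column has at most one nonzero entry in it.

**Lemma 4.1** (Expanders). *Let $M,s\ge1$ be integers and let $0<\nu\le1/3$. There is a $0/1$ matrix $H$ with $M$ columns and $O(s\nu^{-2}\log(2+M/s))$ rows, made of layers of at least $s$ rows each, such that*

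$$\|x_U\|_1\le\nu\|x\|_1\quad\text{whenever } Hx=0\text{ and }|U|\le s.$$

**Proof.** We use the following result of Berinde et al. [3] (see also [11, Chapter 13]). Suppose each column of a $0/1$ matrix has $E$ ones, and any $u\le2s$ columns meet at least $(1-\theta)Eu$ rows, where $\theta<1/6$. Then vectors in its kernel satisfy $\|x_U\|_1\le\frac{2\theta}{1-2\theta}\|x\|_1$ for $|U|\le s$.

Take $\theta=\nu/3$. Use $E=\lceil\theta^{-1}(2+\log(2+M/s))\rceil$ layers of $g=\lceil2e^2s/\theta\rceil$ rows, and let each column pick one random row in each layer. Reveal the choices of $u\le 2s$ given columns one at a time. Each repeats an earlier row with probability at most $u/g$. By (4.2), the probability of $\theta Eu$ or more repeats is at most $(u/2es)^{\theta Eu}$. Multiplying by $\binom Mu\le(eM/u)^u$ gives at most $(2e)^{-u}$, and the sum over $u\geq 1$ is less than 1. $\square$

The next lemma is the source of both the factor $\log k$ and the constant 2.

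**Lemma 4.2** (Binary Simulation). *Let $G$ be a layer of $g$ rows with entries in $\{0,\dots,r\}$, where $r\le\sqrt g$. Some $0/1$ matrix with at most $g+2r\sqrt g$ rows has a row space containing that of $G$.*

**Proof.** Choose a prime $P\in[\sqrt g,2\sqrt g]$, and identify the rows of $G$ with distinct points of the plane $\mathbb F_P^2$. Fix $r$ directions. The new matrix has a row for each of the $g$ points, and a row for each of the $rP$ lines in those directions.

Zero columns stay zero. Suppose a column of $G$ has the entry $t\ge1$ at the point $c$. Select the lines through $c$ in the first $t$ directions. In the new column, put a 1 in the row of each selected line, and a 1 in the row of each point other than $c$ that lies on a selected line.

For a point $c'$, add the rows of the lines through $c'$ and subtract the row of $c'$. In our column the result is $t$ if $c'=c$. Otherwise it is $0$, because $c'$ lies on at most one selected line. So this combination is row $c'$ of $G$. $\square$

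## 5. Proof of Theorem 2.1

For $k$ bounded in terms of $\tau$, use Lemma 4.1 with $s=k$ and $\nu=1/3$. So assume $k$ is large.

We split $[N]$ into nested cells. A point of $S$ that is alone in its cell is singled out by a quadratic function on that cell. Points that share a cell are separated at finer levels. Few points reach a fine level, so we can afford very accurate expanders there.

**5.1. Cells and Coordinates.** Put $B=2^{12}$, and let $L$ be the largest integer with $B^L\le k^\tau$. We may assume $L\ge2$ and $4^L\ge\log k$. Give each $i\in[N]$ independent uniform labels $h_0(i)\in[k]$ and $h_1(i),\dots,h_L(i)\in[B]$.

For $0\le\ell\le L$, the *cells of level $\ell$* are the $kB^\ell$ fibers of $(h_0,\dots,h_\ell)$. The cells of level $L+1$ are the singletons.

Define coordinates $p_j:[N]\to[0,1]$ as follows. For $j\in[B]$, let

$$p_j(i)=\sum_{\ell=1}^L4^{-\ell}\,\mathbf 1\{h_\ell(i)=j\}.$$

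Next let $d=\lceil\log_2N/(L-1)\rceil=O_\tau(\log N/\log k)$. Choose $N$ words in $\{0,\dots,4^L-1\}^d$, any two of which differ in at least $d/2$ places. A greedy choice works, since each word excludes at most $2^d4^{Ld/2}$ words and $2^{(L-1)d}\ge N$. Let $p_{B+j}(i)$ be $4^{-L}$ times the $j$th letter of the $i$th word.

Give the first $B$ coordinates weight $\omega_j=1/(2B)$, and the other $d$ coordinates weight $\omega_j=1/(2d)$. Set

$$\Delta(i,i')=\sum_j\omega_j\big(p_j(i)-p_j(i')\big)^2\in[0,1],\qquad\mu_\ell=\frac{16^{-\ell}}{5B}.$$

If $i$ and $i'$ first lie in different cells at level $\ell\ge1$, then

$$\Delta(i,i')\ge\mu_\ell.\tag{5.1}$$

Indeed, for $\ell\le L$ their coordinates with index $j=h_\ell(i)$ differ by at least $\frac23 4^{-\ell}$. For $\ell=L+1$ the words give $\Delta\ge16^{-L}/4$.

**5.2. The Matrix.** For $0\le\ell\le L+1$, let $H_\ell$ be given by Lemma 4.1, with columns indexed by the cells of level $\ell$ and with parameters

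$$s_\ell=\lceil16kB^{1-\ell}\rceil,\qquad\nu_\ell=2^{-\ell}\mu_\ell/1000.$$

For each $\ell\le L$ and each $\phi\in\{1,p_j,p_j^2\}$, measure $v\in\mathbb R^N$ by applying $H_\ell$ to the vector $\big(\sum_{i\in u}\phi(i)v_i\big)_u$ of cell sums. Also measure $H_{L+1}v$.

Since $s_\ell\nu_\ell^{-2}=O(k4^{-\ell})$, a level $\ell\le L$ uses $O(k(\ell+1)4^{-\ell})$ rows for each $\phi$. These levels use $O(kd)$ rows in all. The last level is already binary, and uses $O(k4^{-L}\log N)=O(k\log N/\log k)$ rows.

After multiplication by $16^L$, the rows of the levels $\ell\le L$ have integer entries between $0$ and $16^L\le k^{1/6}$. They form layers of at least $s_L\ge\sqrt k$ rows. Lemma 4.2 makes them binary and at most triples their number. The total is $O_\tau(k\log N/\log k)$.

**5.3. The Favorable Event.** Fix $S$ with $|S|\le k$. For $x\in S$, let $\ell(x)$ be the first level at which the cell of $x$ contains no other point of $S$, and call that cell $u(x)$. The cells $u(x)$ are disjoint. We claim that, with probability at least $1-\exp(-k^{1-\tau})$,

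$$\#\{x\in S:\ell(x)\ge\ell\}\le s_\ell\qquad(0\le\ell\le L+1).\tag{5.2}$$

This is trivial for $\ell=0$. For $\ell\ge1$, reveal the points of $S$ in turn. Each lands in an already occupied cell of level $\ell-1$ with probability at most $B^{1-\ell}$. The left side of (5.2) is at most twice the number of such landings. By (4.2), it exceeds $s_\ell$ with probability at most $e^{-s_\ell/2}\le\exp(-8k^{1-\tau})$. Summing over $\ell$ proves the claim.

**5.4. The Null Space.** Assume (5.2), and let $v$ be in the kernel. For $y\notin S$, let $\ell(y)$ be the first level at which the cell of $y$ misses $S$. For a set $u\subset[N]$ put

$$z(u)=\Big|\sum_{i\in u}v_i\Big|+\sum_j\omega_j\Big(\Big|\sum_{i\in u}p_j(i)v_i\Big|+\Big|\sum_{i\in u}p_j(i)^2v_i\Big|\Big).$$

Then $z(u)\le3\|v_u\|_1$, and $z(u')\le z(u)+3\|v_{u\setminus u'}\|_1$ for $u'\subset u$. Define

$$Z=\sum_{x\in S}z(u(x)),\qquad V=\sum_{y\notin S}\mu_{\ell(y)}|v_y|.$$

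We first show that $Z\le V/4$. Let $U_\ell$ consist of the cells of level $\ell$ that contain some $x\in S$ with $\ell(x)\ge\ell$. By (5.2), $|U_\ell|\le s_\ell$. Lemma 4.1 gives

$$\sum_{u\in U_\ell}z(u)\le3\nu_\ell\sum_uz(u),$$

where the second sum is over all cells of level $\ell$. The factor 3 is needed only at level $L+1$, where $|v_i|\le z(\{i\})\le3|v_i|$. Hence

$$\sum_{u\in U_\ell}z(u)\le6\nu_\ell\sum_{u\notin U_\ell}z(u).\tag{5.3}$$

A cell $u\notin U_\ell$ of level $\ell$ is of one of two kinds.

- It misses $S$. Then every $y\in u$ has $\ell(y)\le\ell$.
- It contains exactly one point $x\in S$, and $\ell(x)<\ell$. Then $z(u)\le z(u(x))+3\|v_{u(x)\setminus u}\|_1$. Every $y\in u(x)\setminus u$ lies outside $S$ and has $\ell(y)\le\ell$.

Each $y$ is counted at most once for each kind, so

$$\sum_{u\notin U_\ell}z(u)\le Z+6\sum_{y\notin S:\ \ell(y)\le\ell}|v_y|\le Z+6V/\mu_\ell.$$

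Now $u(x)\in U_{\ell(x)}$. Summing (5.3) over $\ell$ therefore gives $Z\le0.012\,Z+0.072\,V$, and so $Z\le V/4$.

Finally, expanding the square in $\Delta$ shows that

$$\Big|\sum_{i\in u(x)}(1-\Delta(x,i))\,v_i\Big|\le2z(u(x)).$$

A point $y\in u(x)\setminus\{x\}$ first separates from $x$ at level $\ell(y)\ge1$. By (5.1),

$$|v_x|\le2z(u(x))+\sum_{y\in u(x)\setminus\{x\}}(1-\mu_{\ell(y)})|v_y|.$$

Sum over $x\in S$, and add the nonnegative terms for the remaining $y\notin S$. This gives

$$\|v_S\|_1\le2Z+\|v_{S^c}\|_1-V\le\|v_{S^c}\|_1-V/2.$$

If $V>0$, this is (4.1). If $V=0$, then $v_{S^c}=0$, and the display gives $v=0$. $\square$

## 6. Proof of Theorem 2.3

The construction of Section 5 wastes a constant factor. We now handle all but $\gamma k$ points of $S$ with almost no waste, and use Theorem 2.1 only for the rest.

**6.1. Blocks and Slots.** This subsection is also used in Section 7. Put $\tau=\eta/2$. Let $\gamma>0$ be small in terms of $\eta$ and $K_\tau$, and let $k$ be large in terms of $\gamma$. Set

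$$w=\lceil16/\gamma^3\rceil,\qquad R=\lceil4w^2/\gamma\rceil,\qquad g=\lceil(1+\gamma)k/w\rceil.$$

There are $g$ *blocks*, each with *slots* numbered $1,\dots,R$. When items are placed in slots, call a block *regular* if it holds at most $w$ items and these lie in different slots.

**Lemma 6.1.** *Place $k$ items independently and uniformly in the $gR$ slots. Except with probability $\exp(-\gamma^2k/(8(w+1)^2))$, at most $\gamma k$ items lie in irregular blocks.*

**Proof.** The number of other items in the block of a given item has mean at most $w/(1+\gamma)$ and variance at most $w$. By Chebyshev's inequality, it reaches $w$ with probability at most $4/(\gamma^2w)\le\gamma/4$. Otherwise, two items of the block share a slot with probability at most $w^2/R\le\gamma/4$. So the expected number of items in irregular blocks is at most $\gamma k/2$.

Moving one item changes this number by at most $2(w+1)$. The bounded differences inequality [21] completes the proof. $\square$

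Put

$$r=\lfloor\gamma\sqrt g/2\rfloor,\qquad T=\Big\lfloor\frac r{2(2R)^{2w}}\Big\rfloor.$$

Then $T\ge c\sqrt k$ for some $c=c(\gamma)>0$.

Suppose each $i\in[N]$ has been assigned a block. A *feature* is a function $\phi:[N]\to\{0,\dots,r\}$. To measure it means to measure $\sum_i\phi(i)v_i$ over each block separately. This is one layer of $g$ rows, which Lemma 4.2 turns into at most $(1+\gamma)g$ binary rows. So $F$ features cost at most

$$(1+\gamma)^3kF/w\quad\text{binary rows}.\tag{6.1}$$

We also draw an independent *cleanup matrix* from Theorem 2.1, with $\lfloor\gamma k\rfloor$ in place of $k$. It has at most

$$2\gamma K_\tau\,k\log N/\log k\quad\text{rows}.\tag{6.2}$$

It fails on a given set of size at most $\gamma k$ with probability $o(\exp(-k^{1-\eta}))$.

**6.2. Projective Labels.** If points carried affine coordinates, one measurement per point would record only its amplitude. We use homogeneous coordinates, so that this measurement helps to locate the point as well.

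Let $\Omega$ be the set of vectors in $\{1,\dots,T\}^D$ whose entries have no common factor. No two of them are parallel, and

$$|\Omega|\ge T^D\Big(1-\sum_{p\text{ prime}}p^{-2}\Big)\ge T^D/2.$$

**Lemma 6.2.** *There is an integer-valued function $\beta$ on $\Omega$, with $0\le\beta<D^3T^6$, having the following property. For each $a\in\Omega$, some linear form $f_a$ satisfies $f_a(a)=\beta(a)$ and $f_a(t)<\beta(t)$ for all other $t\in\Omega$.*

**Proof.** Let $\Lambda=2D^2T^4$ and write $|t|$ for the Euclidean norm. Put

$$\beta(t)=\lfloor\Lambda|t|\rfloor,\qquad f_a(t)=\beta(a)\langle t,a\rangle/|a|^2.$$

Let $\alpha$ be the angle between $a$ and $t\ne a$. The integer $|t|^2|a|^2-\langle t,a\rangle^2$ is positive, so $\sin^2\alpha\ge(DT^2)^{-2}$. As $\cos\alpha\ge0$ and $|t|\ge1$,

$$\beta(t)-f_a(t)>\Lambda|t|(1-\cos\alpha)-1\ge\tfrac12\Lambda\sin^2\alpha-1\ge0.\qquad\square$$

**6.3. The Matrix.** Place the indices $i\in[N]$ independently and uniformly in the $gR$ slots, and let $\sigma(i)\in[R]$ be the slot number of $i$. Regularity refers to the points of a fixed $k$-set $S$.

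Take $K\ge4/c$. The expected number of indices in a slot is at most $N/k\le T^D/16$. By (4.2), except with probability $gR\,e^{-T^2/2}$, no slot receives more than $T^D/2$ indices. We can then choose labels $t(i)\in\Omega$ that are distinct within each slot. Otherwise choose the labels arbitrarily.

Measure the following features:

- (F1) $(2\sigma(i)-1)^p\,t_1(i)+(2\sigma(i))^p\,t_2(i)$, for $0\le p\le2w$;
- (F2) $\sigma(i)^p\,t_j(i)$, for $0\le p<w$ and $3\le j\le D$;
- (F3) the digits of $\beta(t(i))$ in base $T$.

All take values in $\{0,\dots,r\}$. There are at most $6+D$ digits, so the number of features is at most $Dw+7+D\le(1+\gamma)Dw$. Append the cleanup matrix and a row of ones.

Since $\log N/\log k\le1+D/2\le D$, the bounds (6.1) and (6.2) give at most

$$\big((1+\gamma)^4+2\gamma K_\tau\big)Dk+1\le(1+\eta)Dk$$

rows. Let $S'$ be the part of $S$ that lies in irregular blocks. By Lemma 6.1 and the estimates above, with probability at least $1-\exp(-k^{1-\eta})$ the labels are distinct within slots and the cleanup matrix is good for $S'$. Assume both.

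**6.4. Recovery.** It suffices to show that a kernel vector $v$ with $v_{S^c}\ge0$ vanishes. Consider a regular block. Let $U$ be the set of its slots that meet $S$, so $|U|\le w$. The polynomial

$$\prod_{\sigma\in U}(\xi-2\sigma+1)(\xi-2\sigma)$$

has degree at most $2w$, and is positive at every integer that is not a root. Combine the features (F1) using its coefficients. The resulting function vanishes on the slots in $U$. It is positive on the other slots, where $v\ge0$. Hence $v$ vanishes on those other slots.

Now (F1) and (F2) are Vandermonde systems in the sums over the slots of $U$. They give

$$\sum_{i\text{ in slot }\sigma}v_i\,t(i)=0\qquad(\sigma\in U).\tag{6.3}$$

Let $x_\sigma$ be the point of $S$ in slot $\sigma$. By (F3) and (6.3),

$$\sum_{\sigma\in U}\ \sum_{i\text{ in slot }\sigma}v_i\big(\beta(t(i))-f_{t(x_\sigma)}(t(i))\big)=0.$$

By Lemma 6.2, the coefficient of $v_{x_\sigma}$ is zero and all other coefficients are positive. So $v$ vanishes off $S$ in this block. Then (6.3) gives $v_{x_\sigma}=0$ too.

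Thus $v$ vanishes on all regular blocks, and is nonnegative outside $S'$. Since $\sum_iv_i=0$, we have $\|v_{S'}\|_1\ge\|v_{(S')^c}\|_1$. The cleanup matrix is good for $S'$, so $v=0$. $\square$

## 7. Proof of Theorem 2.2

Keep the notation of Section 6.1. We apply Theorem 2.1 to a coarse problem whose size does not depend on $N$. This settles the signs, after which the problem is like the nonnegative one.

**7.1. The Matrix.** Let $M=\lceil k^2/\epsilon\rceil$. Choose $h:[N]\to[M]$ uniformly at random, and call its fibers *clusters*. Place the $M$ clusters independently and uniformly in the $gR$ slots. Each index $i$ inherits a block and a slot number $\sigma(i)$ from its cluster.

Let $m=\lceil\log N/\log T\rceil$, and give the indices distinct labels $t(i)\in\{0,\dots,T-1\}^m$. The matrix has three parts.

1. Draw an independent matrix $A_0$ with $M$ columns from Theorem 2.1. Give index $i$ the column $h(i)$ of $A_0$.
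2. Measure the features $\sigma(i)^p\phi(i)$ for $0\le p<w$. Here $\phi(i)$ runs over the coordinates of $t(i)$ and the digits of $|t(i)|^2$ in base $T$.
3. Append the cleanup matrix.

The first part has at most $K_\tau k\log M/\log k$ rows. The number of digits is at most $3+\log m/\log T\le3+\gamma m$. Since $T\ge c\sqrt k$, we have $m\le2(1+\gamma)\log N/\log k+1$. By (6.1), the second part has at most

$$2(1+\gamma)^5k\log N/\log k+O(k)$$

rows. Together with (6.2), this gives (2.1) for small $\gamma$.

Fix a $k$-set $S$. The map $h$ is injective on $S$ except with probability $\epsilon/2$. Given this, apply Lemma 6.1 to the $k$ clusters that meet $S$, and let $S'$ be the part of $S$ in irregular blocks. Except with further probability $o(\exp(-k^{1-\eta}))\le\epsilon/2$, the matrix $A_0$ is good for $h(S)$ and the cleanup matrix is good for $S'$. Assume all of these events.

**7.2. Recovery.** Let $v$ be a kernel vector with $\|v_S\|_1\ge\|v_{S^c}\|_1$. We must show that $v=0$.

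Let $\bar v\in\ker A_0$ be the vector of cluster sums. Write $\|v_{S^c}\|_1=a+b$, where $a$ comes from the clusters that meet $S$ and $b$ from the others. Then

$$\|v_S\|_1\le\|\bar v_{h(S)}\|_1+a.\tag{7.1}$$

If $\bar v\ne0$, goodness of $A_0$ gives $\|\bar v_{h(S)}\|_1<\|\bar v_{h(S)^c}\|_1\le b$, contrary to our assumption. So $\bar v=0$. It follows that $b=0$ and that equality holds in (7.1).

Thus $v$ is supported on the clusters that meet $S$. In the cluster $Q$ of a point $x\in S$, the entries of $v$ sum to zero, and the nonzero entries other than $v_x$ have a common sign.

Suppose $Q$ lies in a regular block. The measurements of the second part are Vandermonde systems in at most $w$ cluster sums, with distinct nodes. They give

$$\sum_{i\in Q}v_i\,t(i)=0,\qquad\sum_{i\in Q}v_i\,|t(i)|^2=0.$$

Together with $\sum_{i\in Q}v_i=0$, these imply

$$\sum_{y\in Q\setminus\{x\}}v_y\,|t(y)-t(x)|^2=0.$$

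The terms have a common sign and the labels are distinct, so $v$ vanishes on $Q$.

Only the clusters that meet $S'$ remain. In each of them $|v_x|=\sum_{y\ne x}|v_y|$, so $\|v_{S'}\|_1=\|v_{(S')^c}\|_1$. The cleanup matrix is good for $S'$, and hence $v=0$. $\square$

## 8. Proof of Theorem 2.4

**8.1. Proof of (a).** Let $x$ be uniform on $X$, and let $Y_j$ be the $j$th entry of $Ax$ minus its mean. Hoeffding's inequality [16] applies both to independent signs and to sampling without replacement. It gives $\Pr\{|Y_j|>y\}\le2e^{-y^2/(2k)}$, and hence $\mathbb E\exp(Y_j^2/4k)\le3$. By convexity, $\mathbb E\exp(|Y|^2/4kn)\le3$.

Put $a=k^{\eta/4}$. For all but a fraction $3e^{-a}$ of $X$, the integer vector $Ax$ lies in a fixed ball of radius $2\sqrt{akn}$. Comparing volumes, this ball contains at most

$$\Big(\sqrt{2\pi e}\,\big(2\sqrt{ak}+\tfrac12\big)\Big)^n\le\big(11\sqrt{ak}\big)^n$$

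integer points. For large $k$ we have $\log(11\sqrt{ak})\le\frac12(1+\eta/2)\log k$. By the hypothesis on $n$, the count is then at most

$$(N/k)^{(1-\eta^2/4)k}\le2^{-\eta^2k/4}|X|\le e^{-a}|X|.$$

So $Ax$ takes at most $4e^{-a}|X|$ values. $\square$

**8.2. Proof of (b).** Let $P$ be the convex hull of the origin and the columns of $A$. If $A$ is positively good for a $k$-set $S$, the barycenter of the columns in $S$ has only one representation as a convex combination of these $N+1$ points. The smallest face of $P$ containing it therefore contains exactly the columns indexed by $S$. So distinct positively good sets give distinct faces.

A $d$-polytope with $m$ vertices has at most $2^{d+1}\binom m{\lfloor d/2\rfloor}$ faces [20, Section 5.5]. With $j=\lfloor n/2\rfloor\le(1-\eta/2)k$, the fraction of positively good sets is at most

$$2^{n+1}\binom{N+1}j\Big/\binom Nk\le2^{2k+2}\Big(\frac k{N-k}\Big)^{\eta k/2}.$$

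This is at most $e^{-k}$ once $N/k$ is large in terms of $\eta$. $\square$
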